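# Fast Equilibrium in Total Variation: How the Intrinsic Learning Rate Sets the Mixing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Lyu and Arora (2020) modeled SGD with weight decay on a normalized network by a stochastic differential equation (SDE) for the direction and the norm of the weights. They showed that the norm settles in $O(1/\lambda_e)$ steps, where $\lambda_e=\eta\lambda$, if the noise covariance has nearly constant trace. They conjectured that the outputs mix in total variation on the same time scale. For state-dependent noise, later work proves convergence in distribution as $\lambda_e\to0$, for a single scale-invariant group of weights.

We prove total variation bounds for the SDE at each small $\lambda_e$, for any number of groups and every initialization. We assume that all critical points are strict saddles or Morse–Bott minima, and that the noise is non-degenerate at them. (a) The network function reaches a mixture of basin equilibria at an exponential rate of order $\lambda_e$, however much the trace varies. (b) With one basin, the weights themselves mix in $O(1/\lambda_e)$ steps exactly when no nontrivial combination of the groups' noise traces is constant on the minimizers. Otherwise there is generically a cutoff at $\log(1/\lambda_e)/(8\lambda_e)$. (c) The strong form of the conjecture holds at these times, uniformly over fine-tuning schedules, and the logarithm can be necessary.

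## 1 Introduction

With learning rate (LR) $\eta$ and weight decay $\lambda$, a step of SGD on the mini-batch $\mathcal B_t$ is
$$w_{t+1}=(1-\eta\lambda)w_t-\eta\nabla L(w_t;\mathcal B_t).$$
Its usual continuous-time model is
$$dW_t=-\eta\big(\nabla L(W_t)\,dt+\Sigma_{W_t}^{1/2}\,dB_t\big)-\lambda_eW_t\,dt,\qquad \lambda_e=\eta\lambda,\tag{1}$$
where $L$ is the expected loss and $\Sigma_w$ is the covariance of the gradient noise.

Normalization makes the loss scale-invariant. For such losses, Li, Lyu and Arora (2020, Theorem 5.1) split (1) into equations for the direction and the norm. These equations show that the *intrinsic learning rate* $\lambda_e$ controls the dynamics. Their Lemma 5.2 deduces that the norm settles in time $O(1/\lambda_e)$ if $\operatorname{Tr}\Sigma$ is nearly constant on the sphere.

They left the corresponding statement about distributions as the *Fast Equilibrium Conjecture*: after time $O(1/\lambda_e)$, the outputs of two differently initialized runs have nearly the same law in total variation. Its *strong form* asks that this remain true after further training with another schedule.

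**Our contributions.** We turn the direction–norm equations into a mixing theorem, under the assumptions of Section 3.

1. We prove exponential convergence of the network function in total variation, at a rate of order $\lambda_e$ (Theorem 5.2). The noise may be anisotropic and state-dependent, and each neuron may have its own norm. There is no restriction on the initialization or on $\eta/\lambda$.
2. For a connected set of minima, we determine the mixing time of the weights up to $O(1/\lambda_e)$ (Theorem 5.3). A constant trace, the case of the original lemma, obstructs this mixing.
3. We deduce the conjecture, and its strong form with a logarithmic delay where Theorem 5.3 has one (Corollary 5.4). An example shows that the delay can be necessary (Proposition 5.5).

All results concern the SDE (1), for which the conjecture was stated. The constants depend on $L$ and $\Sigma$, and hence on the dimension.

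## 2 Related Works

**The Fast Equilibrium Conjecture.** Wang and Wang (2022) treat non-degenerate critical points and standard Gaussian noise. Li, Wang and Yu (2022) allow state-dependent noise and a compact, connected, analytic manifold of minimizers. For $\eta\lambda\to0$ with $\eta=O(\lambda)$ and $\lambda=O(1)$, they prove convergence in distribution to a diffusion on that manifold, and then show that this diffusion mixes. Their result also covers discrete SGD, and the distinction between constant and non-constant trace on the minimizers goes back to their analysis. Li, Wang and Wang (2024) remove analyticity and allow several basins, by showing that trajectories stay in a basin for exponentially long. These are the closest works. We know of no earlier total variation bound on the time scale $1/\lambda_e$ for (1) itself with state-dependent noise.

**Norms and low-temperature mixing.** Equilibrium norms are studied by Wan et al. (2021) and Itin (2026), and the effective learning rates of several groups by Kodryan et al. (2022). Moitra and Risteski (2020) and Gong, He and Shen (2025) prove fast mixing near manifolds of minimizers for reversible Langevin dynamics. Barrera and Jara (2020) and Jonasson (2026) prove cutoff near an attracting point under non-degenerate noise. Our process is in general not reversible, and its norms receive no direct noise.

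**Techniques.** Using the limit of gradient flow as a coordinate is due to Katzenberger (1991), and Li, Wang and Arora (2022) applied it to SGD. Our coupling and contraction follow Hairer and Mattingly (2008, 2011) and Hairer, Mattingly and Scheutzow (2011). Freezing coefficients to obtain smoothing is the idea behind the parametrix method and Fournier and Printems (2010). For overlap of laws from finite-dimensional controls, see Shirikyan (2017). The work here is to make these arguments uniform as $\lambda_e\to0$, when the drift becomes singular.

## 3 Preliminaries

**Scale-invariant groups.** Write $w=(w^1,\dots,w^m)\in\mathbb R^d$ with $0\ne w^j\in\mathbb R^{d_j}$ and $d_j\ge2$. Multiplying one group by a positive number changes neither the network function $F$ nor any mini-batch loss. They therefore depend only on
$$\theta=(w^j/|w^j|)_{j\le m}\in M:=\prod_jS^{d_j-1}.$$
Both $\nabla L(\theta)$ and the range of $\Sigma_\theta$ lie in $T_\theta M$. Let $h_j(\theta)$ be the trace of the $j$-th diagonal block of $\Sigma_\theta$, and put $h=(h_1,\dots,h_m)$. The original setting is $m=1$.

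**Assumptions.** The following hold throughout.

- **(A1)** $L$ and $\Sigma$ are smooth on $M$, and every $h_j$ is positive. At each critical point of $L$, $\Sigma_\theta$ is positive definite on $T_\theta M$.
- **(A2)** There are disjoint compact connected submanifolds $\Gamma_1,\dots,\Gamma_N\subset M$, without boundary, that consist of critical points. On $\Gamma_i$ the Hessian is positive semidefinite with kernel $T\Gamma_i$. At every other critical point it has a negative eigenvalue.

A single point is allowed as a $\Gamma_i$. The saddles need not form manifolds.

**Notation.** We write $d_{\rm TV}$ for total variation and $\mathcal W$ for the 1-Wasserstein distance. The constants $c,C>0$ depend only on $L$ and $\Sigma$ unless stated otherwise. "Small $\lambda_e$" means below a threshold with the same dependence.

## 4 Gaps between the Limiting Diffusion and the Conjecture

**Convergence in distribution $\neq$ total variation.** Near an isolated minimum, convergence in distribution only says that $\theta$ approaches that point. It does not see the fluctuations of size $\lambda_e^{1/4}$. Two laws can have the same weak limit and be mutually singular for every $\lambda_e$.

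**One norm $\neq$ many norms.** Batch and weight normalization give each neuron its own group, so $\Sigma_w$ has rank at most $d-m$. For $m\ge2$ the noise is therefore degenerate on $S^{d-1}$. The minimizers on that sphere also fail to be compact, since the groups can be rescaled separately.

**A settled norm $\neq$ a mixed norm.** If $h$ is constant, the norms are deterministic. Two runs with different initial norms then have mutually singular weights forever. Fine-tuning starts from the weights, so the strong form needs a separate argument.

## 5 SDE-based Analysis of Mixing on Normalized Networks

### 5.1 SDE with several normalized groups

Put
$$\varepsilon=\sqrt{\lambda_e},\qquad \tau=\lambda_et,\qquad s_j=\lambda_e|W^j|^4/\eta^2.$$
We call $\tau$ the slow time. Let $D=\operatorname{diag}(s_j^{-1/2}I_{d_j})$ and $Q(\theta,s)=-D\nabla L(\theta)$. The next lemma is Theorem 5.1 of Li, Lyu and Arora, applied to each group.

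**Lemma 5.1.** *In slow time, and in law,*
$$d\theta=\varepsilon^{-1}Q\,d\tau+D\Sigma_\theta^{1/2}dB-\Big(\frac{h_j\theta^j}{2s_j}\Big)_{j}d\tau,\qquad ds=(2h(\theta)-4s)\,d\tau.\tag{2}$$

Consequently
$$s_\tau=e^{-4\tau}s_0+2\int_0^\tau e^{-4(\tau-r)}h(\theta_r)\,dr.\tag{3}$$
The time needed to shrink a large initial norm is
$$T_0=\frac{\log(1+|s_0|)}{4\lambda_e}.$$
This is $O(1/\lambda_e)$ when $s_0$ is bounded. The conjecture takes $\eta$ and $|W_0|$ of constant size, and then $s_0\to0$.

### 5.2 Mixing time in function space

**Theorem 5.2.** *For small $\lambda_e$ there are probability laws $\nu_1,\dots,\nu_N$ for $(\theta,s)$, determined by $L$, $\Sigma$ and $\lambda_e$, whose $\theta$-marginals $\pi_i$ are supported in disjoint neighborhoods of the $\Gamma_i$, with the following property. For every $\eta$ and $W_0$ there is a probability vector $(p_i)$ such that, for all $v\ge1$, at time $t=T_0+v/\lambda_e$,*
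$$d_{\rm TV}\Big(\operatorname{Law}\theta,\sum_ip_i\pi_i\Big)+\mathcal W\Big(\operatorname{Law}(\theta,s),\sum_ip_i\nu_i\Big)\le Ce^{-cv}+C(1+v)e^{-c/\sqrt{\lambda_e}}.$$
*If $N=1$, the factor $1+v$ can be omitted.*

The Wasserstein bound gives convergence of the norms without a nearly constant trace. The total variation bound passes to $F$, jointly on all inputs.

For $N>1$ the weights $p_i$ must depend on $W_0$, because leaving a basin takes exponentially long; see (8). If $\dim\Gamma_i\ge1$, the scale $1/\lambda_e$ is optimal, because the motion along $\Gamma_i$ has bounded coefficients in slow time; see (7).

### 5.3 Mixing time in parameter space

Let $N=1$ and $\Gamma=\Gamma_1$. Define
$$\mathcal N=\{a\in\mathbb R^m:\ a\cdot h\text{ is constant on }\Gamma\},\qquad 
T_1=\begin{cases}0,&\mathcal N=\{0\},\\[2pt] \dfrac{\log(1/\lambda_e)}{8\lambda_e},&\mathcal N\ne\{0\}.\end{cases}$$
Let $\Pi$ be the orthogonal projection onto $\mathcal N$, and let $h_*$ be the value of $\Pi h$ on $\Gamma$. By Section 4, the weights can mix only if $h$ varies. We assume:

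- **(A3)** For every $a\neq0$, the gradient of $a\cdot h$ on $M$ is nonzero at some point of $\Gamma$.

This holds if the $\nabla h_j$ are independent at one point of $\Gamma$, which is generic since $\dim M\ge m$. It also holds whenever $\mathcal N=\{0\}$. The latter is generic for $\dim\Gamma\ge1$, while $\mathcal N=\mathbb R^m$ for an isolated minimum.

**Theorem 5.3.** *Let $N=1$.*

*(i) Under (A3) and for small $\lambda_e$, (2) has a unique invariant law $\nu$. For every $\eta$, $W_0$ and $v\ge0$, at time $t=T_0+T_1+v/\lambda_e$,*
$$d_{\rm TV}(\operatorname{Law}(\theta,s),\nu)\le Ce^{-cv}.$$

*(ii) Let $\mathcal N\neq\{0\}$. Suppose that, as $\lambda_e\to0$, $s_0$ stays bounded and $|\Pi s_0-h_*/2|$ stays bounded away from zero. Let $\nu^s$ be the $s$-marginal of any invariant law. At time $t=T_1-v/\lambda_e$,*
$$\lim_{v\to\infty}\liminf_{\lambda_e\to0}d_{\rm TV}(\operatorname{Law}s,\nu^s)=1.$$

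For $\mathcal N\ne\{0\}$, the two parts give a cutoff at $T_1$ with window $O(1/\lambda_e)$.

**Corollary 5.4 (Fast equilibrium).** *Assume $N=1$ and (A3), and let $\lambda_e$ be small. Take two runs with the same $\eta,\lambda$, and let $T_0$ be the larger of their two values.*

1. *At time $T_0+v/\lambda_e$, their network functions are within $Ce^{-cv}$ in total variation. Without (A3), this holds with an added error $Ce^{-c/\sqrt{\lambda_e}}$.*
2. *If both runs switch at time $T_0+T_1+v/\lambda_e$ to any common schedule, their entire subsequent trajectories are within $Ce^{-cv}$ in total variation.*

Random initializations follow by averaging.

**Proposition 5.5.** *Take $m=1$, $d=3$, $F=\theta_1$, $L=1-\theta_1$ and $\Sigma_\theta=(2+\theta_2)(I-\theta\theta^\top)$. Then (A1)–(A3) hold with $N=1$. Let $\eta=1$, and compare a run with $|W_0|=1$ to a stationary run. Fine-tune both from time $T_1-v/\lambda_e$. The supremum over schedules of the total variation between their outputs tends to $1$ as $\lambda_e\to0$ and then $v\to\infty$.*

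### 5.4 What this says about Step Decay

The theorems can be restarted in each phase of training. Dividing the LR by $\kappa\ge1$ at equilibrium multiplies $s$ by $\kappa$. With one basin, the network function reaches its new equilibrium within $(\frac14\log\kappa+O(1))/\lambda_e$ steps, where $\lambda_e$ is the new intrinsic LR. Under (A3), after $T_1$ further steps no later schedule can detect the earlier history. Proposition 5.5 shows that before then a final phase of gradient flow can detect it.

## 6 Conclusion and Open Questions

Under (A1) and (A2), the intrinsic LR sets the total variation mixing time of the network function within a basin, for any number of normalized groups. For the weights, the answer also depends on how the noise traces vary along the minimizers. We have not treated singular sets of minimizers, low-rank noise or momentum. It would also be useful to find architectures for which the constants are polynomial in the dimension.

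## A Standard Tools

Time is slow time unless stated otherwise, and constants never depend on $\varepsilon$. We write $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm and $\sigma^+$ for a pseudoinverse. The notation $A\succeq c$ means $\langle x,Ax\rangle\ge c|x|^2$ for all $x$.

**Controls.** Replace $dB$ by $dB+\mu\,d\tau$ on a finite interval, with $\mu$ bounded and adapted. Let $P$ and $P^\mu$ be the path laws without and with this control. Girsanov's theorem, combined with Pinsker's inequality or with Cauchy–Schwarz, gives
$$d_{\rm TV}(P,P^\mu)\le\Big(\mathbb E\int|\mu|^2\Big)^{1/2},\tag{4}$$
$$P(\mathcal E)\ge e^{-K}P^\mu(\mathcal E)^2\quad\text{if }\int|\mu|^2\le K\text{ a.s.}\tag{5}$$

**Damping.** Suppose $dx=(-\varepsilon^{-1}Ax+f)\,d\tau+g\,dB$, with adapted coefficients and $A\succeq c$. For $p\ge2$ and $\ell=\tau\wedge\varepsilon$,
$$\|x_\tau\|_p\le C_p\Big(e^{-c\tau/(2\varepsilon)}\|x_0\|_p+\ell\sup_{[0,\tau]}\|f\|_p+\sqrt\ell\sup_{[0,\tau]}\|g\|_p\Big).\tag{6}$$
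Indeed, by Itô's formula $y=\|x\|_p^2$ satisfies $y'\le-2cy/\varepsilon+2\sqrt y\|f\|_p+(p-1)\|g\|_p^2$. Bound the middle term by $cy/\ell+\ell\|f\|_p^2/c$ and apply Gronwall's inequality.

**Limit maps** (Fenichel, 1979; Falconer, 1983). Suppose a smooth vector field vanishes on a submanifold, and all eigenvalues of its linearization transverse to the submanifold have negative real part. Then the map sending a point to the limit of its trajectory is defined and smooth near the submanifold.

**Regularity of SDEs.** A positive semidefinite matrix field with bounded second derivatives has a Lipschitz square root (Stroock and Varadhan, 1979, §5.2). If the coefficients of an SDE are smooth, with bounded derivatives, in the state and in a finite-dimensional parameter, then the solution has a version that is $C^1$ in the parameter. Its derivative solves the differentiated equation (Kunita, 1990, §4.6).

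## B Omitted Proofs

*Proof of Lemma 5.1.* Let $R=\operatorname{diag}(|W^j|I_{d_j})$. Scale invariance gives $\nabla L(W)=R^{-1}\nabla L(\theta)$ and $\Sigma_W=R^{-1}\Sigma_\theta R^{-1}$. We may thus use the noise coefficient $R^{-1}\Sigma_\theta^{1/2}$ without changing the law. In each group, gradient and noise are orthogonal to $W^j$. In the original time, Itô's formula gives
$$d|W^j|^2=\Big(-2\lambda_e|W^j|^2+\frac{\eta^2h_j}{|W^j|^2}\Big)dt,\qquad 
d\theta^j=-\frac{\eta}{|W^j|^2}\big(\nabla L(\theta)\,dt+\Sigma_\theta^{1/2}dB\big)^j-\frac{\eta^2h_j\theta^j}{2|W^j|^4}dt.$$
Substitute $\eta/|W^j|^2=\varepsilon s_j^{-1/2}$, rescale time and change the sign of $B$. By (3), no norm reaches $0$ or $\infty$ in finite time. ∎

Let $h_{\min},h_{\max}$ be the extreme values of all the $h_j$, and put $S=[h_{\min}/4,\,1+h_{\max}/2]^m$. By (3), $S$ is invariant, and $s_\tau\in S$ for $\tau\ge\tau_0+1$, where $\tau_0=\lambda_eT_0$. Everything below also holds for a larger cube in $(0,\infty)^m$, with constants depending on the cube.

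### B.1 Reaching the minimizers

**Lemma B.1.** *Let $\varrho$ be the hitting time of an open neighborhood $O$ of $\bigcup_i\Gamma_i$. Then $\sup_{M\times S}\mathbb E\varrho\to0$ as $\varepsilon\to0$. In particular, $\mathbb P(\varrho>\tau)\le e^{1-\tau}$ for small $\varepsilon$.*

*Proof.* The generator of (2) is $\varepsilon^{-1}\partial_Q+\mathcal A_0$, with $\mathcal A_0$ independent of $\varepsilon$. Put $g=D^{1/2}\nabla L$ and $H=D^{1/2}(\operatorname{Hess}_ML)D^{1/2}$, where the Hessian is extended by zero on the normal space of $M$. Then
$$\partial_QL=-|g|^2,\qquad\partial_Qg=-Hg+O(|g|^2).$$
Choose a smooth $\phi$ that is positive on $(-\infty,0)$ and zero elsewhere. The vector $\xi=\phi(H)g$ is smooth in $(\theta,s)$. It satisfies $\langle\xi,H\xi\rangle\le0$ and $\partial_Q\xi=-H\xi+O(|g|^2)$. Hence
$$\partial_Q|\xi|^2\ge-C_0|\xi||g|^2.$$

For $K\ge1$, choose a smooth $\beta$ with $\beta(x)=x$ near zero, $0\le\beta'\le1$, and $\beta'(x)=0$ for $x\ge(2C_0K)^{-2}$. Set $V=L-K\beta(|\xi|^2)$. Then $V$ is bounded uniformly in $K$, and $\partial_QV\le-|g|^2/2$.

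At a critical point outside $O$ we have $\xi=0$, and $\partial_\theta\xi\ne0$ because $\phi(H)H\ne0$. By (A1) and compactness,
$$\mathcal A_0|\xi|^2=|\partial_\theta\xi\,D\Sigma^{1/2}|_{\rm F}^2\ge c_0>0$$
at all such points and all $s\in S$. For large $K$, it follows that $\mathcal A_0V\le-c_0K/2$ on a neighborhood of this set. On the rest of $(M\setminus O)\times S$, $|g|$ is bounded below.

Thus $(\varepsilon^{-1}\partial_Q+\mathcal A_0)V\le-c_0K/2$ outside $O$, once $\varepsilon$ is small in terms of $K$. Dynkin's formula gives $\mathbb E\varrho\le C/K$. The tail bound follows from Markov's inequality and the Markov property. ∎

### B.2 Coordinates near the minimizers

Fix one component $\Gamma$, of dimension $k$. By the Morse–Bott lemma, a neighborhood of $\Gamma$ is a disc bundle in a Euclidean vector bundle $E\to\Gamma$, on which $L=L(\Gamma)+|z|^2/2$ for the fiber variable $z$. On a small such neighborhood, the coefficients of (2) are smooth, the noise in $\theta$ is elliptic, $Q$ vanishes on $\Gamma$, and
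$$\partial_Q|z|^2\le-c|z|^2.$$
The local analysis uses only these properties of the $\theta$-equation.

We may assume that $E=\Gamma\times\mathbb R^q$. Otherwise, choose $E'$ with $E\oplus E'$ trivial, and regard $E\oplus E'$ as a bundle over $E$ with a metric connection. Lift the vector fields of the Stratonovich equation horizontally. In the new fiber variable $z'$, add the drift $-z'/\varepsilon$ and independent noise spanning the fibers. Pull back $h$, and start with $z'=0$. The lifted process has the properties above and projects to the original process. The space $\mathcal N$ and condition (A3) are unchanged, and all our upper bounds pass to the projection.

So write $\theta=(y,z)$. The $z$-component of $Q$ is $-A(\theta,s)z$ for a smooth $A$. The last display gives $A\succeq c$ near $z=0$.

Let $Y(\theta,s)\in\Gamma$ be the limit of the flow of $Q$ with $s$ fixed. It is smooth, $\partial_QY=0$, and $Y(y,0,s)=y$. For small $z$ and $s\in S$ we can therefore solve $y=\Psi(Y,z,s)$, where $\Psi(\cdot,z,s)$ is a diffeomorphism of $\Gamma$. In the coordinates $X=(Y,z,s)$, with $\Gamma\subset\mathbb R^d$,
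$$\begin{aligned}dY&=b_Y\,d\tau+\sigma_Y\,dB,\\ dz&=(-\varepsilon^{-1}Az+b_z)\,d\tau+\sigma_z\,dB,\\ ds&=(2h-4s)\,d\tau.\end{aligned}\tag{7}$$
The coefficients $b,\sigma,A,h$ are smooth in $X$ and independent of $\varepsilon$. The matrix $\sigma=(\sigma_Y;\sigma_z)$ maps onto $T_Y\Gamma\times\mathbb R^q$. Since $\Psi(Y,0,s)=Y$, we have $|\partial_sh|\le C|z|$.

**The confined process.** Fix a small $\delta>0$, independent of $\varepsilon$. Let $\chi(z)$ be a smooth cutoff with $|\nabla\chi|\le C/\delta$, equal to $1$ for $|z|\le\delta/2$ and to $0$ for $|z|\ge3\delta/4$. Multiply $b_z$ and $\sigma_z$ by $\chi$. The resulting process lives on the compact set
$$\mathcal X=\Gamma\times\{|z|\le\delta\}\times S$$
and agrees with (7) until $|z|=\delta/2$. Let $\bar P_\tau$ be its semigroup. It has an invariant law $\bar\nu$ by compactness and the Feller property.

For a small constant $\alpha>0$, the drift of $\phi=e^{\alpha|z|^2/\varepsilon}$ is at most
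$$\alpha\varepsilon^{-1}\phi\,(C-c|z|^2/\varepsilon)\le(C-\phi)/\varepsilon.$$
Optional stopping and Gronwall's inequality give, respectively,
$$\mathbb P\Big(\sup_{[0,\tau]}|z|\ge\delta/2\Big)\le C(1+\tau)e^{-c/\varepsilon}\quad\text{if }|z_0|\le\delta/4,\tag{8}$$
$$\mathbb Ee^{\alpha|z_\tau|^2/\varepsilon}\le C\quad\text{for }\tau\ge1\text{ and every start in }\mathcal X.\tag{9}$$
In particular, (9) holds under $\bar\nu$. We call $\{|z|\le\delta/4\}$ the *core*.

**The flat process.** Take a chart that identifies an open subset of $\Gamma$ with $\mathbb R^k$, and a closed ball $\mathcal B\subset\mathbb R^k$. Equation (7) has the same form in this chart. Evaluate $b,\sigma,A,h$ at $(\varpi(Y),\chi(z)z,s)$, where $\varpi$ is smooth, compactly supported and the identity on $\mathcal B$. For $|z|\ge\delta$, also interpolate $A$ to $I$, using a compactly supported cutoff $\chi_2$ with $|z||\nabla\chi_2|$ small.

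This defines a process on $\mathbb R^k\times\mathbb R^q\times S$. Its coefficients $b,\sigma,A,h$ are bounded with bounded derivatives, and $A=I$ for large $|z|$. For small $\delta$, chosen independently of the chart,
$$\sigma\sigma^\top\succeq c,\qquad A\succeq c,\qquad\partial_z(Az)\succeq c.$$
It satisfies (8), and it agrees with the confined process until it leaves $\mathcal G=\mathcal B\times\{|z|\le\delta/2\}\times S$.

### B.3 Convergence in Wasserstein distance

**Lemma B.2.** *For all $x\in\mathcal X$ and $\tau\ge0$, $\ \mathcal W(\bar P_\tau(x,\cdot),\bar\nu)\le Ce^{-c\tau}$.*

*Proof.* **Step 1: nearby starting points.** Choose $r_0>0$ so that, for $Y,Y'\in\Gamma$ at distance at most $r_0$, projection onto $T_{Y'}\Gamma$ retains at least half of $|Y-Y'|^2$. Run $X,X'$ from $x,x'$ with the same Brownian motion. Apply to $X'$ the control
$$\mu=\kappa\,\sigma_Y(X')^+(Y-Y')$$
until the first time $\vartheta$ at which $|Y-Y'|\ge r_0$.

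Let $a_Y,a_s,a_z$ be the squared differences of the three coordinates. Before $\vartheta$, Itô's formula gives
$$\begin{aligned}\operatorname{drift}a_Y&\le-\kappa a_Y+C_1(a_Y+a_s+a_z),\\ \operatorname{drift}a_s&\le-6a_s+C_1(a_Y+a_z),\\ \varepsilon\operatorname{drift}a_z&\le-c_1a_z+C_1\delta^2(a_Y+a_s).\end{aligned}$$
The second line uses $|\partial_sh|\le C\delta$. The third uses $|(A(X)-A(X'))z'|\le C\delta|X-X'|$. Its remaining terms are at most $\varepsilon C_{\delta,\kappa}|X-X'|^2$, and are absorbed for small $\varepsilon$. Thus $c_1$ and $C_1\ge1$ do not depend on $\delta$ or $\kappa$.

Put $K=(1+C_1+C_1^2)/c_1$ and $\kappa=1+2C_1+C_1^2$, and require $K\delta^2\le1$. For $K\varepsilon\le1$, the quantity
$$J=a_Y+C_1a_s+K\varepsilon a_z$$
has drift at most $-J$. Hence $\mathbb P(\vartheta<\infty)\le C|x-x'|^2$ and $\mathbb E[J_\tau;\tau<\vartheta]\le Ce^{-\tau}|x-x'|^2$. Inserting the latter into the inequality for $a_z$ gives
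$$\mathbb E[|X_\tau-X'_\tau|^2;\tau<\vartheta]\le Ce^{-\tau}|x-x'|^2.$$
By (4), the control changes the law of $X'$ by at most $C|x-x'|$ in total variation. Writing $\operatorname{osc}f=\sup f-\inf f$, we obtain
$$\operatorname{Lip}(\bar P_\tau f)\le C_2\big(\operatorname{osc}f+e^{-\tau/2}\operatorname{Lip}f\big).\tag{10}$$

**Step 2: a common target.** Fix $y_*\in\Gamma$ and put $x_*=(y_*,0,h(y_*)/2)$. We claim that, for each $\rho>0$ and each sufficiently large $T$, there is $p>0$ with
$$\mathbb P_x(|X_T-x_*|\le\rho)\ge p\quad\text{for all }x\text{ and all small }\varepsilon.$$

Take a path $y(\tau)$ in $\Gamma$, of uniformly bounded speed, that starts at $Y_0$ and equals $y_*$ for $\tau\ge1$. Apply the control $\kappa'\sigma_Y^+(y-Y)$. While $|Y-y|\le r_0$, the drift of $|Y-y|^4$ is at most
$$-2\kappa'|Y-y|^4+C|Y-y|^2\le C/\kappa'.$$
For any $\rho'\le r_0$ and large $\kappa'$, the event $\sup_{[0,T]}|Y-y|\le\rho'$ therefore has probability at least $1/2$. By (5), its probability without the control is bounded below, uniformly in $x$ and $\varepsilon$. On this event, (3) gives
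$$|X_T-x_*|\le C\Big(\rho'+e^{-4T}+|z_T|+\int_0^T|z|\Big).$$
By (6), the last two terms tend to zero in expectation as $\varepsilon\to0$, uniformly in $x$. This proves the claim.

**Step 3: contraction.** The claim implies
$$\operatorname{osc}(\bar P_Tf)\le(1-p)\operatorname{osc}f+2p\rho\operatorname{Lip}f.$$
Choose $\rho=1/(16C_2)$, and then $T$ large enough that also $C_2e^{-T/2}\le1/4$. With (10), this shows that $\bar P_T$ contracts the seminorm $\operatorname{osc}f+\frac p{2C_2}\operatorname{Lip}f$ by the factor $1-p/2$. Iteration and Kantorovich duality finish the proof. ∎

### B.4 From Wasserstein distance to total variation

**Lemma B.3.** *For $\tau\ge2$ and $x\in\mathcal X$, the $\theta$-marginals of $\bar P_\tau(x,\cdot)$ and $\bar\nu$ are within $Ce^{-c\tau}+Ce^{-c/\varepsilon}$ in total variation.*

*Proof.* It suffices to test against $\varphi(X)=f(\Psi(Y,z,s),z)$, with $f$ smooth and $0\le f\le1$. No constant below depends on $f$. Put $\omega(x)=1+|z|/\sqrt\varepsilon$. We show that, for $0<r\le1$ and $x,x'$ in the core,
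$$|\bar P_r\varphi(x)-\bar P_r\varphi(x')|\le C\big(\omega(x)^2+\omega(x')^2\big)\Big(\sqrt r+\frac{|x-x'|}{\sqrt r}\Big).\tag{11}$$

This implies the lemma. By Lemma B.2 and boundedness of $\mathcal X$, we can couple $X_{\tau-r}$ with a stationary point at mean squared distance at most $Ce^{-c\tau}$. By (9), both points satisfy $\mathbb E\omega^4\le C$, and they lie outside the core with probability at most $Ce^{-c/\varepsilon}$. Apply (11) and Cauchy–Schwarz with $r=e^{-c\tau/2}$.

**Step 1: localization.** Only nearby $x,x'$ matter in (11). Finitely many flat processes suffice to ensure that, for one of them, $Y$ and $Y'$ lie in $\mathcal B$ at distance at least one from its boundary. Before exit from $\mathcal G$, the drift of $Y$ is bounded, that of $|z|^2$ is bounded above, and both have bounded noise. By Doob's inequality, the probability of exit by time $r$ is at most $Cr$.

We may therefore use the flat semigroup $P_r$ and the function $\tilde\varphi=\chi_0(Y,z)\varphi$. Here $\chi_0$ is a smooth cutoff equal to one on $\mathcal G$, with compact support in $\{|z|<\delta\}$.

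**Step 2: frozen Gaussians.** Write $\zeta=(Y,z)$. Freeze the coefficients at $x$ and drop $b$:
$$d\hat Y=\sigma_Y(x)\,dB,\qquad d\hat z=-\varepsilon^{-1}A(x)\hat z\,d\tau+\sigma_z(x)\,dB.$$
Started at $\zeta$, this process has at time $r$ a Gaussian law $N_r(x,\zeta)$. Its mean is $E_r(x)\zeta$ and its covariance is $C_r(x)$, where
$$E_r=\operatorname{diag}(I,e^{-rA/\varepsilon}),\qquad C_r=\int_0^rE_\tau\sigma\sigma^\top E_\tau^\top d\tau.$$

Let $\Lambda_r=\operatorname{diag}(\sqrt r\,I_k,\sqrt{r\wedge\varepsilon}\,I_q)$. The singular values of $e^{-\tau A/\varepsilon}$ lie between $e^{-C\tau/\varepsilon}$ and $e^{-c\tau/\varepsilon}$. Duhamel's formula gives
$$|E_\tau(x)-E_\tau(x')|\le C(\tau/\varepsilon)e^{-c\tau/\varepsilon}|x-x'|.$$
Integrating, we find that $\Lambda_r^{-1}C_r(x)\Lambda_r^{-1}$ has eigenvalues in $[c,C]$ and is $C$-Lipschitz in $x$. Also
$$|\Lambda_r^{-1}E_r|\le C/\sqrt r,\qquad|\Lambda_r^{-1}(E_r(x)-E_r(x'))\zeta|\le C|x-x'||z|/\sqrt\varepsilon.$$

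The special form of $\varphi$ gives $\partial_{s_j}\varphi=V_j\cdot\nabla_Y\varphi$, with the smooth field $V_j=(\partial_Y\Psi)^{-1}\partial_{s_j}\Psi$. For the density $n$ of any one of our Gaussians, integration by parts yields
$$\Big|\partial_{s_j}\int\tilde\varphi(\cdot,s)\,n\Big|\le\int|\operatorname{div}_Y(\chi_0V_jn)|\le C/\sqrt r.$$

Define $I_r(x,\zeta)=\int\tilde\varphi(\cdot,s)\,dN_r(x,\zeta)$, where $s$ is the last coordinate of $x$. For Gaussians with covariance eigenvalues in $[c,C]$, total variation is Lipschitz in the mean and covariance, by Pinsker's inequality. Therefore
$$|I_r(x,\zeta)-I_r(x',\zeta')|\le C\Big(\frac{|s-s'|}{\sqrt r}+\Big(1+\frac{|z|}{\sqrt\varepsilon}\Big)|x-x'|+|\Lambda_r^{-1}E_r(x')(\zeta-\zeta')|\Big),\tag{12}$$
where $z$ is the second component of $\zeta$. For $x=(\zeta,s)$ put $G_r(x)=I_r(x,\zeta)$. Then
$$|G_r(x)-G_r(x')|\le C\omega(x)|x-x'|/\sqrt r.\tag{13}$$

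**Step 3: summing over scales.** Run the flat and frozen processes from $x$ with the same noise, and write $\omega=\omega(x)$. Applying (6) to $z$ and to $z-z_0$ gives, for $\tau\le1$,
$$\|z_\tau\|_4\le C\omega\sqrt\varepsilon,\qquad\|X_\tau-x\|_4\le C\omega\sqrt\tau.$$
Hence $\|Y_r-\hat Y_r\|_2\le C\omega r$.

The difference $z-\hat z$ is damped by $A(x)/\varepsilon$. On $[0,r]$, its forcing $b_z-\varepsilon^{-1}(A(X)-A(x))z$ has $L^2$ norm at most $C(1+\omega^2\sqrt{r/\varepsilon})$. Its noise coefficient has $L^2$ norm at most $C\omega\sqrt r$. By (6),
$$\|\Lambda_r^{-1}(\zeta_r-\hat\zeta_r)\|_2\le C\omega^2\sqrt r.$$

We have $P_rG_r(x)=\mathbb EI_r(X_r,\zeta_r)$. By the Markov property of the frozen process, $G_{2r}(x)=\mathbb EI_r(x,\hat\zeta_r)$. Moreover, $|s_r-s_0|\le Cr$, and $E_r$ is a contraction that commutes with $\Lambda_r$. Thus (12) gives
$$|P_rG_r-G_{2r}|\le C\omega^2\sqrt r.$$

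Set $r_n=2^{-n}r$. By bounded convergence, $P_{r-r_n}G_{r_n}\to P_r\tilde\varphi$. So
$$P_r\tilde\varphi-G_r=\sum_{n\ge0}P_{r-r_n}\big(P_{r_n/2}G_{r_n/2}-G_{r_n}\big).$$
Since $P_\tau\omega^2\le C\omega^2$, the sum is at most $C\omega^2\sqrt r$ in absolute value. Together with (13), this proves (11). ∎

*Proof of Theorem 5.2.* Use disjoint neighborhoods of the $\Gamma_i$, and let $\nu_i$ be the image in $M\times S$ of the corresponding $\bar\nu$. Let $\varrho$ be the first time after $\tau_0+1$ at which the process is in a core. Let $p_i$ be the probability that this is the core of $\Gamma_i$.

We may assume $v\ge4$. By Lemma B.1, $\varrho\le\tau_0+v/2$ except with probability $Ce^{-v/2}$. From $\varrho$ on, run the confined process of that core. By (8), it agrees with the true process until $\tau_0+v$, except with probability $C(1+v)e^{-c/\varepsilon}$. The strong Markov property and Lemmas B.2 and B.3 give the bound.

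If $N=1$ and $v>1+1/\varepsilon$, apply the same argument to the last $1/\varepsilon$ units of time only. This removes the factor $1+v$. ∎

### B.5 Mixing of the norms

From now on $N=1$. Put $u=\Pi s-h_*/2$, so that
$$du=\big(2(\Pi h-h_*)-4u\big)\,d\tau.$$
We first find the size of the fluctuations of $u$.

Let $\psi(X)\in\mathcal N$ be the integral of $2(\Pi h-h_*)$ along the forward trajectory of $Q$. It is smooth, by the limit map theorem applied to the flow with this integral as an extra coordinate. It vanishes at $z=0$, and $\partial_Q\psi=-2(\Pi h-h_*)$. In particular,
$$\partial_z\psi=2\,\Pi\,\partial_zh\,A^{-1}\quad\text{at }z=0.\tag{14}$$
The singular terms cancel in $U=u/\varepsilon+\psi(X)$, which satisfies
$$dU=(-4U+b_U(X))\,d\tau+\partial_\zeta\psi\,\sigma\,dB,\tag{15}$$
with $b_U$ smooth and independent of $\varepsilon$. For the confined process it follows that
$$\|u_\tau-e^{-4\tau}u_0\|_2\le C\varepsilon\quad\text{for all }\tau\ge0.\tag{16}$$
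Define $\mathcal V=|u|/\varepsilon+|z|/\sqrt\varepsilon$.

**Lemma B.4.** *Assume (A3). For each $R_0$ there are $\rho,p>0$ such that, for small $\varepsilon$,*
$$d_{\rm TV}(\bar P_1(x,\cdot),\bar P_1(x',\cdot))\le1-p$$
*whenever $|x-x'|\le\rho$ and $\mathcal V(x),\mathcal V(x')\le R_0$.*

*Proof.* By compactness of $\Gamma\times S$, it suffices to treat starting points whose coordinates $(Y,s)$ lie in an $\varepsilon$-independent neighborhood of a given point $(\bar y,\bar s)$.

**Step 1: a deterministic map.** The differences of the values of $h$ on $\Gamma$ span $\mathcal N^\perp$. The ranges of $\partial_z\psi(y,0,\bar s)$, for $y\in\Gamma$, span $\mathcal N$. Indeed, suppose $a\in\mathcal N$ is orthogonal to all these ranges. By (14), the $z$-derivative of $a\cdot h$ vanishes on $\Gamma$. Its tangential derivative vanishes too, so $a=0$ by (A3).

Finitely many points suffice for both spanning statements. Since $\Gamma$ is connected, these points and $\bar y$ lie in one chart diffeomorphic to $\mathbb R^k$. Take a smooth path $y:[0,1]\to\mathbb R^k$ from $\bar y$ through all of them. For smooth $\alpha:[0,1]\to\mathbb R^k$ with $\alpha(0)=0$, smooth $\beta:[0,1]\to\mathbb R^q$, and $\gamma\in\mathbb R^q$, set
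$$\Xi_0(\alpha,\beta,\gamma)=\Big(y(1)+\alpha(1),\ (I-\Pi)\!\int_0^1\!\big(2h(y+\alpha)-4\bar s\big),\ \int_0^1\!\partial_z\psi(y+\alpha,0,\bar s)\beta,\ \gamma\Big).$$

The derivative of $\Xi_0$ at zero is onto $\mathbb R^k\times\mathcal N^\perp\times\mathcal N\times\mathbb R^q\cong\mathbb R^n$. The variations in $\beta$ and $\gamma$ give the last two factors. Suppose $(a',a)\in\mathbb R^k\times\mathcal N^\perp$ annihilates all variations in $\alpha$. Taking $\alpha(1)=0$ shows that $a\cdot h$ is constant along the path. Hence $a=0$, and then $a'=0$.

Restrict $\xi=(\alpha,\beta,\gamma)$ to a small closed ball $\mathcal D$ in an $n$-dimensional subspace on which this derivative is invertible. The inverse function theorem and Brouwer's theorem give a ball $\mathcal D'$ and a number $\rho_0>0$ with the following property: every continuous map uniformly within $\rho_0$ of $\Xi_0$ on $\mathcal D$ covers $\mathcal D'$. Choose the ball $\mathcal B$ of the flat process to contain the unit neighborhoods of all the paths $y+\alpha$.

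**Step 2: controls that realize the map.** Let $R$ be large and $T=1/R$. Start the flat process at any $x$ with $\mathcal V(x)\le R_0$ and $|Y-\bar y|+|s-\bar s|\le R^{-2}$. Adjoin $U$ as the solution of (15), with $b_U$ and $\partial_\zeta\psi$ extended like the other coefficients. Use the control $\mu$ of least norm for which $\sigma\mu$ has components
$$R\,(y+\alpha)'(R\tau)\quad\text{and}\quad R^2\beta(R\tau)+R\varepsilon^{-1/2}A(X)\gamma\,\mathbf 1_{\{\tau\ge T-R\varepsilon\}}.$$
Then $\int_0^T|\mu|^2\le CR^3$. Define
$$\Theta=\Big(Y,\ R(I-\Pi)(s-\bar s),\ \frac UR,\ \frac z{R\sqrt\varepsilon}\Big),$$
and let $\Xi(\xi)$ be its value at time $T$.

In the estimates below, $l\ge2$ is any fixed exponent and $\varepsilon$ is small in terms of $R$. Constants may depend on $l$, $R_0$ and Step 1, but not on $R$, $x$ or $\xi$.

By (6), $\|z_\tau\|_l\le C\sqrt\varepsilon$ up to time $T-R\varepsilon$. On the remaining interval, apply (6) to $z-R\sqrt\varepsilon\gamma$. This gives
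$$\sup_{\tau\le T}\|z_\tau\|_l\le CR\sqrt\varepsilon,\qquad\|z_T-R\sqrt\varepsilon\gamma\|_l\le C\sqrt\varepsilon.$$
Boundedness of the coefficients gives
$$\Big\|\sup_{\tau\le T}|Y_\tau-(y+\alpha)(R\tau)|\Big\|_l\le CR^{-1/2},\qquad|s_\tau-\bar s|\le C/R.$$
In (15), the control $\beta$ contributes $\int_0^Te^{-4(T-\tau)}\partial_z\psi\,R^2\beta(R\tau)\,d\tau$ to $U_T$. All other contributions have $L^l$ norm at most $C(1+R^2\sqrt\varepsilon)$. Substituting these estimates into the equations for $s$ and $U$ gives
$$\sup_\xi\|\Xi(\xi)-\Xi_0(\xi)\|_l\le CR^{-1/2}.\tag{17}$$

**Step 3: derivatives.** Let a dot denote a derivative in $\xi$. The equation for $\dot z$ is damped by $\varepsilon^{-1}\partial_z(Az)$. Its noise coefficient is $O(|\dot X|)$, and its forcing is at most
$$C\varepsilon^{-1}(|z|\wedge1)|(\dot Y,\dot s)|+CR\varepsilon^{-1/2}(1+|\dot X|).$$
First bound $|z|\wedge1$ by $1$. Apply (6) and absorb the terms that carry a factor $R\sqrt\varepsilon$:
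$$\sup_{[0,\tau]}\|\dot z\|_l\le C\Big(1+\sup_{[0,\tau]}\|(\dot Y,\dot s)\|_l\Big).$$
The other two equations give $\|(\dot Y,\dot s)_\tau\|_l^2\le C+C\int_0^\tau\|\dot X\|_l^2$. By Gronwall's inequality, $\|\dot X_\tau\|_l\le C$ on $[0,T]$.

Now use this bound with exponent $2l$, together with $\|z\|_{2l}\le CR\sqrt\varepsilon$. The forcing then has $L^l$ norm at most $CR\varepsilon^{-1/2}$, so (6) improves to $\|\dot z_T\|_l\le CR\sqrt\varepsilon$. Integration over $[0,T]$ gives $\|\dot s_T\|_l\le C/R$. Finally, $\int_0^T(\sup|\mu_\tau|+\|\dot\mu_\tau\|_l)\,d\tau\le CR$, so differentiating (15) gives $\|\dot U_T\|_l\le CR$. Thus
$$\sup_\xi\|\partial_\xi\Xi\|_l\le C.\tag{18}$$

**Step 4: overlap.** For $l>n$, the Gagliardo–Nirenberg inequality on $\mathcal D$ reads
$$\|g\|_{L^\infty}\le C\|g\|_{L^l}^{1-n/l}\|g\|_{W^{1,l}}^{n/l}.$$
With (17) and (18), it gives $\mathbb E\sup_{\mathcal D}|\Xi-\Xi_0|\le CR^{-c}$. For large $R$, therefore, $\Xi$ covers $\mathcal D'$ with probability at least $1/2$.

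Let $\mathcal H\subset\mathcal D'$ be a Borel set with at least half the volume of $\mathcal D'$. The area formula, Cauchy–Schwarz and (18) give
$$\frac{|\mathcal D'|}4\le\mathbb E\int_{\mathcal D}\mathbf 1_{\mathcal H}(\Xi)\,|\det\partial_\xi\Xi|\,d\xi\le C\Big(\int_{\mathcal D}\mathbb P(\Xi(\xi)\in\mathcal H)\,d\xi\Big)^{1/2}.$$
So some $\xi$ has $\mathbb P(\Xi(\xi)\in\mathcal H)\ge c_3$, with $c_3>0$ independent of $R$ and $\mathcal H$.

Fix $R$ so large that the controlled $Y$ leaves $\mathcal B$ with probability at most $c_3/2$. Remove the control by (5), and then discard the paths on which $|z|$ reaches $\delta/2$, using (8). For the confined process we obtain
$$\mathbb P_x\big(X_T\in\mathcal G,\ \Theta(X_T)\in\mathcal H\big)\ge\tfrac14c_3^2e^{-CR^3}-Ce^{-c/\varepsilon}\ge p>0,$$
where now $U=u/\varepsilon+\psi(X)$.

The map $\Theta$ is injective on $\mathcal G$ once $\varepsilon\operatorname{Lip}\psi<1$. Given a Borel set $\mathcal E\subset\mathcal X$, take for $\mathcal H$ the larger of $\mathcal D'\cap\Theta(\mathcal E\cap\mathcal G)$ and its complement in $\mathcal D'$. In the first case $\bar P_T(x,\mathcal E)\ge p$ for all our starting points. In the second, $\bar P_T(x,\mathcal E)\le1-p$ for all of them. Their laws at time $T$ are thus within $1-p$ in total variation, and so are their laws at time $1$. ∎

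### B.6 Proofs of the results in Section 5.3

*Proof of Theorem 5.3(i).* By (9) and (16), there is $C_*$ such that
$$\bar P_\tau\mathcal V\le e^{-4\tau}|u|/\varepsilon+C_*\qquad(\tau\ge1).\tag{19}$$
Take $\rho,p$ from Lemma B.4 with $R_0=72C_*$.

Suppose $\mathcal V(x)+\mathcal V(x')\le8C_*$. By Lemma B.2, at a fixed time $n\ge1$ the two processes can be coupled within distance $\rho$ with probability at least $3/4$. By (19), each has $\mathcal V>R_0$ with probability at most $1/8$. Their laws at time $n+1$ are therefore within $1-p/2$ in total variation.

As in Hairer and Mattingly (2011), use the cost $\mathbf 1_{x\ne x'}(2+b)$, where $b=\frac p{4C_*}(\mathcal V(x)+\mathcal V(x'))$. Couple maximally at time $n+1$. By (19), the expected cost is at most $2-p/2+b/2$ if $b\le2p$, and at most $2+3b/4$ if $b>2p$. In both cases the cost contracts by a fixed factor. Since $\bar\nu(\mathcal V)\le C_*$, iteration gives
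$$d_{\rm TV}(\bar P_\tau(x,\cdot),\bar\nu)\le C(1+\mathcal V(x))e^{-c\tau}.$$

Put $\tau_1=\lambda_eT_1$. Either $u\equiv0$ or $e^{-4\tau_1}=\varepsilon$, so $\bar P_{\tau_1+1}\mathcal V\le C$. Thus $d_{\rm TV}(\bar P_{\tau_1+v}(x,\cdot),\bar\nu)\le Ce^{-cv}$ for all $x\in\mathcal X$.

Return to the true process. Let $\Delta(\tau)$ be the supremum of the total variation between its time-$\tau$ laws, over pairs of starting points in $M\times S$. Lemma B.1 and (8), used as in the proof of Theorem 5.2, give
$$\Delta(\tau_1+v)\le Ce^{-cv}+C(1+\tau_1+v)e^{-c/\varepsilon}.$$
After decreasing $c$, this is at most $Ce^{-cv}$ for $v\le2/\varepsilon$. In particular, for small $\varepsilon$ we have $\Delta(\tau)\le e^{-c\tau/2}$ on $[1/\varepsilon,2/\varepsilon]$. Since $\Delta$ is submultiplicative, this extends to all $\tau\ge1/\varepsilon$.

Hence $\Delta(\tau_1+v)\le Ce^{-cv}$ for all $v\ge0$, and there is a unique invariant law on $M\times S$. Every trajectory is in $M\times S$ from time $\tau_0+1$ on, which proves (i). ∎

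*Proof of Theorem 5.3(ii).* Suppose $|s_0|\le R$ and $|u_0|\ge2a>0$. Constants may now depend on $R$ and $a$. By (3), there is a fixed $\tau'>0$ such that $|u|\ge a$ on $[0,2\tau']$. From time $\tau'$ on, $s$ lies in a fixed compact cube in $(0,\infty)^m$. Enlarge $S$ to contain it.

By Lemma B.1, the process visits the core during $[\tau',2\tau']$ with probability $1-o(1)$. By (8), it then agrees with the confined process until $\tau_1$, with probability $1-o(1)$. Since $e^{-4(\tau_1-v)}=\varepsilon e^{4v}$, (16) and Chebyshev's inequality give
$$\mathbb P\big(|u_{\tau_1-v}|\ge a\varepsilon e^{4v}/2\big)\ge1-Ce^{-8v}-o(1).$$
Now run a stationary process for time $1/\varepsilon$. Lemma B.1, (8) and (16) give
$$\nu^s\big(|u|\ge a\varepsilon e^{4v}/2\big)\le Ce^{-8v}+o(1).$$
Subtracting proves (ii). ∎

*Proof of Corollary 5.4.* The network function is determined by $\theta$. Theorem 5.2 therefore gives the first claim with the added error. For $v\le1/\varepsilon$, this error is absorbed into $Ce^{-cv}$. For $v>1/\varepsilon$, use Theorem 5.3(i) and $\tau_1\le v/2$.

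For fixed $\eta$ and $\lambda$, the pair $(\theta,s)$ determines $W$. Any common schedule applies the same Markov kernel to both runs, which cannot increase total variation. The second claim thus follows from Theorem 5.3(i). ∎

*Proof of Proposition 5.5.* The critical points are the non-degenerate minimum $e_1$ and the non-degenerate maximum $-e_1$. We have $h=4+2\theta_2$, so (A1)–(A3) hold, $\mathcal N=\mathbb R$ and $h_*=4$. Since $s_0=\lambda_e\to0$, Theorem 5.3(ii) applies. It shows that the total variation between the two laws of $G=|W|^2$ at the switching time tends to one in the stated limit.

Fix $\lambda_e$. The direction is a time-changed Brownian motion on $S^2$, with a drift that is bounded on bounded time intervals. Such a process almost surely avoids $\pm e_1$ at positive times. So the output $F_0$ at the switching time satisfies $|F_0|<1$ in both runs.

Fine-tune without weight decay, with LR $\tilde\eta$, for original time $K/\tilde\eta$. As $\tilde\eta\to0$, the endpoint converges in probability to that of gradient flow at time $K$. Along this flow $G$ is constant and $F'=(1-F^2)/G$. Hence
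$$\operatorname{artanh}F_K=\operatorname{artanh}F_0+K/G,\qquad\frac K{\operatorname{artanh}F_K}\to G\quad(K\to\infty).$$
In each run, the law of $G$ is thus a weak limit of laws of the same functions of the fine-tuned output. Total variation is lower semicontinuous under weak convergence. The supremum over schedules is therefore at least the total variation between the two laws of $G$. ∎
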